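# Two Noise Thresholds for Prediction in High-Dimensional Gaussian Time Series Models with Measurement Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well one can predict from high-dimensional regressors whose measurement errors do not vanish. The data form a weakly dependent Gaussian series with $n^{1+\zeta}\le p=e^{o(n)}$, and the uncontaminated coefficients are bounded in $\ell_1$. The precision matrix of the true regressors has $\ell_1$-norm at most $M$ and eigenvalues at least $\mu$. The errors have an unknown diagonal covariance matrix with entries at most $\tau$.

The answer depends on $\kappa=\tau(M-\mu)/(1+\tau\mu)$ through an explicit exponent $\theta$, which equals $1$ for $\kappa\le1$ and $1/2$ at $\kappa=8$. The best worst-case rate of the orthogonal greedy algorithm (OGA) is $(\log p/n)^{\theta/(1+\theta)}$. The minimax rate is $(\log p/n)^{\min(1/2,\theta)}$, and a convex program with no tuning parameter attains it. Thus OGA loses the rate $(\log p/n)^{1/2}$ when $\kappa>1$, and every method loses it when $\kappa>8$. The bounds match up to constants, except for a squared logarithm at $\kappa=1$ for OGA and at $\kappa=8$ for the minimax rate.

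Keywords: High-dimensional, measurement error, minimax lower bound, OGA, weak sparsity, time series.

## 1 Introduction

Let $(x_t,\eta_t,\xi_t)$ be a centered stationary series, and suppose that we observe

$$y_t=\beta^Tx_t+\xi_t,\qquad w_t=x_t+\eta_t,\qquad t=1,\dots,n.$$

For each $t$, the regressor $x_t\in\mathbb R^p$, the measurement error $\eta_t\in\mathbb R^p$ and the disturbance $\xi_t$ are independent. The covariance matrices of $x_t$ and $\eta_t$ are $\Sigma_x$ and $\Sigma_\eta$, and $\Sigma_\eta$ is diagonal. Put $\Sigma_w=\Sigma_x+\Sigma_\eta$ and $\gamma=E(w_ty_t)=\Sigma_x\beta$. The best linear predictor of $y_t$ from $w_t$ has coefficient vector

$$\beta^\star=\Sigma_w^{-1}\gamma=\beta-U,\qquad U=\Sigma_w^{-1}\Sigma_\eta\beta .$$

The empirical prediction error of a vector $b$ is

$$L_n(b)=\frac1n\sum_{t=1}^n\{(b-\beta^\star)^Tw_t\}^2 .$$

Huang (2017, Theorem 1) extends the analysis of OGA in Ing and Lai (2011) to this model. Under moment conditions indexed by $q_1$, the error after $m$ iterations is $O_p(m^{-1}+mp^{2/q_1}/n)$, uniformly for $m=O(n^{1/2}p^{-1/q_1})$. Besides a bound on $\|\beta\|_1$, that theorem makes two assumptions on the contaminated model. Its condition (C4) bounds $\|U\|_1$, and its condition (3.1) includes an $\ell_1$ bound on regressions among the observed regressors. Huang observes that (C4) holds for uncorrelated regressors, or for error variances of order $p^{-1/2}$, but not in general. We ask how much measurement error such a result can tolerate when sparsity is assumed only of the uncontaminated model.

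Much of the literature estimates $\beta$, using knowledge or an estimate of the error covariance. See Loh and Wainwright (2012), Belloni, Rosenbaum and Tsybakov (2017), Datta and Zou (2017), and Rudelson and Zhou (2017). This does not settle the prediction problem: our minimax lower bound holds even if $\beta$ and $\Sigma_\eta$ are known. Raskutti, Wainwright and Yu (2011) obtain the benchmark rate $(\log p/n)^{1/2}$ over $\ell_1$-balls. Ing (2020) obtains optimal rates for OGA with dependent data, assuming that the coefficients of the fitted model are at least $\ell_1$-bounded. Hirshberg (2021) studies constrained least squares and emphasizes that measurement error acts as a ridge penalty, which discourages sparsity.

The closest minimax result that we know is by Dang, Patil and Rinaldo (2026). They estimate $\beta^\star$ for $p\asymp n$, isotropic errors and rotation-invariant covariance classes. Their matching upper bounds concern vanishing errors, and for decaying spectra they show that a fixed error variance prevents uniform consistency.

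In this paper the error level is fixed and $p\gg n$. We assume that $\Omega=\Sigma_x^{-1}$ has absolute column sums at most $M$, as in Cai, Liu and Luo (2011), and eigenvalues at least $\mu$. With $\tau$ an upper bound on the error variances, define

$$\kappa=\frac{\tau(M-\mu)}{1+\tau\mu},\qquad G(\theta)=\sup_{\nu>0}\frac{\sinh(\theta\nu)}{\cosh\nu}.\tag{1.1}$$

The function $G$ increases continuously and strictly from $G(0)=0$ to $G(1)=1$. Let $\theta=1$ if $\kappa\le1$, and otherwise let $\theta\in(0,1)$ solve $G(\theta)=\kappa^{-1/2}$. Since $G(1/2)=\max_{s>0}s/(1+2s^2)=8^{-1/2}$, we have $\theta=1/2$ exactly when $\kappa=8$.

For the Gaussian class defined by (A1)–(A4) below, we prove that the worst-case error is of order $(\log p/n)^a$, with $a$ given in Table 1.

**Table 1.** Exponents of $\log p/n$.

| Noise level | OGA, best stopping rule | Best of all estimators |
|---|---|---|
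| $0<\kappa<1$ | $1/2$ | $1/2$ |
| $1<\kappa<8$ | $\theta/(1+\theta)<1/2$ | $1/2$ |
| $\kappa>8$ | $\theta/(1+\theta)$ | $\theta<1/2$ |

In the middle row, (C4) can fail and no stopping rule rescues OGA, yet the benchmark rate is still attainable. A gap of a squared logarithm remains for OGA at $\kappa=1$ and for the minimax rate at $\kappa=8$. Under Huang's polynomial moment conditions we also bound the error of OGA, with $m^{-\theta}$ in place of $m^{-1}$ when $\kappa\ne1$. Attainability of the minimax rate is proved only for Gaussian series.

Section 2 describes the two estimators. Section 3 quantifies the sparsity that survives contamination and bounds the error of OGA. Section 4 constructs examples and proves the lower bounds. Section 5 shows that the minimax lower bound is attained. Technical proofs are in the Appendix.

## 2 OGA and a Multiscale Estimator

Let $W$ be the matrix with rows $w_t^T$ and columns $\mathbf w_j$. Put

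$$Y=(y_1,\dots,y_n)^T,\quad \hat\Sigma=W^TW/n,\quad \hat\gamma=W^TY/n,\quad \epsilon=(\log p/n)^{1/2}.$$

We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|A\|_1$ for the largest absolute column sum of a matrix. For $a\in\mathbb R^n$, let $\|a\|_n=\|a\|/\sqrt n$. Let $H_J$ be the projection onto the span of $\{\mathbf w_j:j\in J\}$.

OGA starts from $\hat J_0=\emptyset$. It obtains $\hat J_{m+1}$ from $\hat J_m$ by adding an index that maximizes $|\mathbf w_j^T(I-H_{\hat J_m})Y|/\|\mathbf w_j\|$. Denote by $\hat\beta_m$ a least squares coefficient vector supported on $\hat J_m$. Theorem 2.3 of Barron, Cohen, Dahmen and DeVore (2008), applied to the normalized columns, gives the deterministic inequality

$$\|Y-W\hat\beta_m\|_n^2\le\|Y-Wg\|_n^2+\frac{4\|g\|_1^2}{m}\max_j\hat\Sigma_{jj}\qquad\text{for all }g\in\mathbb R^p.\tag{2.1}$$

To define the second estimator, put $\|a\|_{(s)}=\|a\|+s^{-1/2}\|a\|_1$ and $\bar k=\lfloor\log_2\epsilon^{-2}\rfloor$. For $0\le k\le\bar k$, let $\omega_k=(\epsilon2^{k/2})^{1/2}\le1$ and $\iota_k=1\{k=0\}$, and let

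$$F_k(u,v)=\|u\|_{(2^k)}+\|v\|_{(2^k)}+\epsilon^{-1}\|\hat\Sigma u-v-\iota_k\hat\gamma\|_\infty .$$

Minimize

$$F=\sum_{k=0}^{\bar k}\omega_kF_k(u_k,v_k)+\Big\|\sum_{k=0}^{\bar k}v_k\Big\|\tag{2.2}$$

over $u_k,v_k\in\mathbb R^p$. The *multiscale estimator* is $\tilde\beta=\sum_ku_k$, evaluated at a minimizer.

This is a second-order cone program with $O(p\log n)$ variables, and it uses only the data. It splits the normal equation into one equation for each sparsity scale. The residual terms are modeled on the Dantzig selector of Candès and Tao (2007) and its conic version in Belloni, Rosenbaum and Tsybakov (2017).

## 3 Contaminated Sparsity and Uniform Convergence Rate of OGA

Fix $B,\tau,\zeta>0$, $M>\mu>0$ and $\Lambda\ge1$. Write $Z_t=(w_t^T,y_t)^T$. We use the following conditions.

**(A1)** $\|\beta\|_1\le B$, $E\xi_t^2\le1$, and the diagonal entries of $\Sigma_\eta$ lie in $[0,\tau]$.

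**(A2)** $\Omega=\Sigma_x^{-1}$ satisfies $\lambda_{\min}(\Omega)\ge\mu$ and $\|\Omega\|_1\le M$.

**(A3)** The series is Gaussian. For each $a\in\mathbb R^{p+1}$, the covariance matrix of $(a^TZ_1,\dots,a^TZ_n)$ has spectral norm at most $\Lambda\operatorname{Var}(a^TZ_1)$.

**(A4)** $p\ge n^{1+\zeta}$ and $\log p=o(n)$.

**Remark.** Conditions (A1) and (A2) give $\|\Omega\|\le M$ and place the eigenvalues of $\Sigma_w$ in $[M^{-1},\mu^{-1}+\tau]$. The bound in (A3) holds if every standardized series $a^TZ_t$ has spectral density at most $\Lambda/(2\pi)$. In particular, it holds for independent observations.

Let $\mathcal P_n$ be the class of laws satisfying (A1)–(A3). "With high probability" means with probability tending to one uniformly over the laws under discussion. The positive constants $c,C$ may change from line to line and depend only on $(B,\tau,\zeta,M,\mu,\Lambda)$.

Put $a_m=m^{-\theta}$ if $\kappa\ne1$, and $a_m=m^{-1}\log^2(8m)$ if $\kappa=1$. Then $a_m$ is nonincreasing and $ma_m$ is nondecreasing. The first theorem takes the place of (C4).

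**Theorem 1.** *Assume* (A1) *and* (A2), *and let $z=\Sigma_\eta\beta^\star$. Then $\beta^\star=\beta-\Omega z$, and the $j$th largest absolute entry of $z$ satisfies*

$$|z|_{(j)}\le52\,\tau B\,j^{-(1+\theta)/2}.\tag{3.1}$$

*If $\kappa<1$, then also $\|U\|_1\le M\tau B/(1-\kappa)$. For every $\kappa$ and every $m\ge1$, there is a decomposition*

$$\beta^\star=g_m+e_m,\qquad 1+\|g_m\|_1^2\le Cma_m,\qquad\|e_m\|^2\le Ca_m.\tag{3.2}$$

**Proof.** Multiplying $\Sigma_w\beta^\star=\Sigma_x\beta$ by $\Omega$ gives $\beta^\star+\Omega z=\beta$. Let

$$A=(\Omega-\mu I)/(\tau^{-1}+\mu).$$

This matrix is positive semidefinite. The diagonal entries of $\Omega$ are at least $\mu$, so $\|A\|_1\le\kappa$.

Let $\phi$ be an odd function that is nonnegative on $[0,\infty)$, applied to vectors entrywise. By (A1), $\phi(z_j)\beta_j^\star\ge\phi(z_j)z_j/\tau$. Hence $\phi(z)^T\beta\ge(\tau^{-1}+\mu)\phi(z)^T(I+A)z$, and so

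$$\phi(z)^T(I+A)z\le\tau B\|\phi(z)\|_\infty.\tag{3.3}$$

The choice $\phi(a)=a$ gives $\|z\|_\infty\le\tau B$. The choice $\phi=\operatorname{sign}$ gives $(1-\kappa)\|z\|_1\le\tau B$, which proves the assertion about $U=\Omega z$.

Now let $r=2/(1+\theta)\in[1,2)$, and take $\phi(a)=a\max(|a|,et)^{r-2}$ with $t>0$. Then $\|\phi(z)\|_\infty\le(\tau B)^{r-1}$. Apply Lemma 1 in the Appendix with threshold $et$. Since $e/\tanh^2(1/2)<13$, (3.3) yields

$$\sum_{|z_j|\le t}z_j^2\le13(\tau B)^rt^{2-r}\qquad\text{for all }t>0.$$

At most $26(\tau B/t)^r$ entries therefore satisfy $t\le|z_j|<2t$. Summing over $t,2t,4t,\dots$ gives $\#\{j:|z_j|\ge t\}\le52(\tau B/t)^r$, and (3.1) follows.

Finally, let $z'$ retain the $m$ largest entries of $z$ in absolute value. Set $g_m=\beta-\Omega z'$ and $e_m=-\Omega(z-z')$. Then (3.2) follows by summing (3.1), using the bound on $\|z\|_1$ for $g_m$ when $\kappa<1$. ∎

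**Theorem 2.** *Assume* (A1) *and* (A2).

(a) *Suppose that the positive integers $K_n$ satisfy*

$$K_n\max_{i,j}|(\hat\Sigma-\Sigma_w)_{ij}|=o_p(1),\qquad K_n\|\hat\gamma-\gamma\|_\infty=O_p(1).\tag{3.4}$$

*Then $\max_{1\le m\le K_n}L_n(\hat\beta_m)/a_m=O_p(1)$.*

(b) *Under* (A3) *and* (A4), *there is $c_0>0$ such that, with high probability,*

$$L_n(\hat\beta_m)\le C(a_m+m\epsilon^2)\qquad\text{for all }1\le m\le c_0\epsilon^{-2}.$$

**Remark.** Under the martingale and moment assumptions of Huang (2017), (3.4) holds with $K_n=O(n^{1/2}p^{-1/q_1})$. This follows from Lemma 1, (A.4) and the bound preceding (A.5) in that paper. These bounds use neither its condition (C4) nor its condition (3.1).

**Proof.** In both cases $\max_j\hat\Sigma_{jj}\le C$ with probability tending to one; for (b), use Lemma 2(i). Put

$$h=\hat\beta_m-g_m,\qquad d_m=\hat\gamma-\gamma-(\hat\Sigma-\Sigma_w)g_m,\qquad D_m^2=a_m+m\|d_m\|_\infty^2.$$

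Since $\hat\beta_m$ has at most $m$ nonzero entries,

$$\|h\|_1\le\sqrt m\|h\|+\|g_m\|_1\le C\sqrt m\,(\|h\|+\sqrt{a_m}).\tag{3.5}$$

We have $\hat\gamma-\hat\Sigma g_m=\Sigma_we_m+d_m$. Expanding (2.1) with $g=g_m$ therefore gives

$$\|Wh\|_n^2\le2h^T(\Sigma_we_m+d_m)+Ca_m\le CD_m\|h\|+CD_m^2.\tag{3.6}$$

Next, for all $u\in\mathbb R^p$,

$$\frac{\|u\|^2}{2M}-\pi_n\|u\|_1^2\le\|Wu\|_n^2\le C\|u\|^2+\pi_n\|u\|_1^2.\tag{3.7}$$

In case (a), this holds with $\pi_n=\max_{i,j}|(\hat\Sigma-\Sigma_w)_{ij}|$. In case (b), it holds with high probability with $\pi_n=C\epsilon^2$, by Lemma 2(iii). By (3.4), or by taking $c_0$ small, we may assume that $m\pi_n$ is below any prescribed constant throughout the stated range. Then (3.5)–(3.7) give $\|h\|+\|Wh\|_n\le CD_m$. Consequently,

$$L_n(\hat\beta_m)\le CD_m^2+2\|We_m\|_n^2.$$

In case (b), the vectors $g_m,e_m$ are deterministic and $\|g_m\|\le C$. Lemma 2(i) gives $\|d_m\|_\infty\le C\epsilon$ and $\|We_m\|_n^2\le Ca_m$, simultaneously in $m$. This proves (b).

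In case (a), (3.2) and (3.4) give $m\|d_m\|_\infty^2\le O_p(1)(m/K_n)^2a_m$, uniformly in $m$. Apply (3.7) to $e_m-e_{K_n}=g_{K_n}-g_m$, and apply Markov's inequality to $\|We_{K_n}\|_n^2$. We obtain

$$\|We_m\|_n^2\le Ca_m+C\pi_nK_na_{K_n}+O_p(a_{K_n}),$$

where the last term does not depend on $m$. This proves (a). ∎

For $\kappa\neq1$, taking $m\asymp\epsilon^{-2/(1+\theta)}$ in (b) gives the rate $(\log p/n)^{\theta/(1+\theta)}$.

## 4 Lower Bounds for OGA and for All Estimators

We first construct the examples. The regressors are arranged in groups of geometrically increasing size, with neighboring groups coupled through their averages. Measurement error then spreads the coefficients along this chain. The construction is a weighted, radial relative of the tree Laplacian that Tessera (2009) uses to show that invertibility on $\ell_2$ does not imply invertibility on $\ell_1$.

If $\kappa>1$, let $\nu$ attain the supremum defining $G(\theta)$. Otherwise let $\nu=1$. Put

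$$\rho=e^{2\nu},\qquad\alpha=\frac{\kappa}{4\cosh^2\nu}=\frac{\kappa}{2+\rho+\rho^{-1}},$$

and let $q\in(0,1)$ solve $\alpha(1-q)^2=q$. When $\kappa>1$, we have $4\alpha\sinh^2(\theta\nu)=1$, and hence $q=\rho^{-\theta}$.

For an index set $J$, let $\chi_J$ be its indicator vector divided by $\sqrt{\#(J)}$. Fix a depth $\ell\ge0$ and disjoint sets $I_0,\dots,I_\ell$ of sizes $s_k=\lceil\rho^{2k}\rceil$, and write $\chi_k=\chi_{I_k}$. Let $T$ be a further disjoint set, of size $N\ge s_\ell$, and let $0\le\delta\le\{(1-q)s_\ell/N\}^{1/2}$. For $k<\ell$, define

$$\rho_k=(s_{k+1}/s_k)^{1/2},\qquad\alpha_k=\alpha\min(\rho/\rho_k,\ \rho_k/\rho).$$

Also put $\alpha'=\alpha(1-q)$ and $\alpha''=\alpha'/(1-\alpha'\delta^2)$. Set

$$\begin{aligned}
A&=\sum_{k<\ell}\alpha_k(\chi_k-\chi_{k+1})(\chi_k-\chi_{k+1})^T+\alpha''(\chi_\ell-\delta\chi_T)(\chi_\ell-\delta\chi_T)^T,\\
f&=\sum_{k\le\ell}q^k\chi_k+\alpha'\delta q^\ell\chi_T.
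\end{aligned}\tag{4.1}$$

We verify in the Appendix that, for a constant $C_1$,

$$A\succeq0,\quad\|A\|_1\le\kappa,\quad\|(I+A)f\|_1\le C_1,\quad (I+A)f\text{ does not depend on }(T,\delta).\tag{4.2}$$

Let $P_{\ell,T,\delta}$ be the law of i.i.d. Gaussian observations with

$$\Omega=\mu I+(\tau^{-1}+\mu)A,\quad\Sigma_\eta=\tau I,\quad E\xi_t^2=1,\quad\beta=\frac B{C_1}(I+A)f.$$

By (4.2), this law belongs to $\mathcal P_n$. Since $I+\tau\Omega=(1+\tau\mu)(I+A)$,

$$\beta^\star=c_1f,\qquad c_1=B/\{C_1(1+\tau\mu)\}.\tag{4.3}$$

These laws satisfy Huang's moment conditions for every order. For $\kappa>1$, however, $\|\beta^\star\|_1\ge c_1\rho^{(1-\theta)\ell}$, so (C4) fails as $\ell\to\infty$.

Under each of these laws, $E(Z_tZ_t^T)\succeq\min(\tau,1)I$. Given (A4), Lemma 2(ii) therefore provides a constant $0<c_2\le\min(c_0,1/2)$ such that, with high probability,

$$\frac1n\sum_t(a^TZ_t)^2\ge c\|a\|^2\quad\text{whenever $a$ has at most $2c_2\epsilon^{-2}$ nonzero entries.}\tag{4.4}$$

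Let $\ell_n$ be the largest depth with $\sum_{k\le\ell_n}s_k\le c_2\epsilon^{-2}$. Then $s_{\ell_n}\asymp\epsilon^{-2}$.

The next theorem shows that, for $\kappa>1$, both terms in Theorem 2(b) are sharp along the OGA path.

**Theorem 3.** *Assume* (A4) *and $\kappa>1$. There are laws in $\mathcal P_n$ with i.i.d. observations under which, with probability tending to one,*

$$L_n(\hat\beta_m)\ge c\min\{1,\ m^{-\theta}+m\epsilon^2\}\qquad\text{for all }1\le m\le n.$$

*In particular, on this event every stopping rule has error at least $c(\log p/n)^{\theta/(1+\theta)}$, even a rule that knows $\beta^\star$.*

**Proof.** Take $\ell=\ell_n$ and $\delta=0$, so that $T$ plays no role. Put $\bar m=\lfloor s_\ell/2\rfloor\asymp\epsilon^{-2}$.

Given $m\le\bar m$, let $k$ be the first index with $s_k\ge2m$. Then $\rho^{2k}\le2\rho^2m$. A vector $b$ with at most $m$ nonzero entries vanishes on at least half of $I_k$. By (4.3) and (4.4),

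$$L_n(b)\ge c\|b-\beta^\star\|^2\ge c\rho^{-2\theta k}\ge cm^{-\theta}.\tag{4.5}$$

It remains to obtain the term $m\epsilon^2$. We show in the Appendix that, with high probability,

$$\max_j|\mathbf w_j^T(I-H_J)Y|^2\ge c\,(\log p)\,\|(I-H_J)Y\|^2\quad\text{for all }\#(J)\le\bar m.\tag{4.6}$$

For these sets, (4.4) gives $\|(I-H_J)Y\|_n^2\ge c$. Lemma 2(i) gives $\max_j\|\mathbf w_j\|_n^2\le C$. Writing $H_m=H_{\hat J_m}$, we conclude that for $m<\bar m$,

$$\|(H_{m+1}-H_m)Y\|_n^2\ge\max_j\frac{|\mathbf w_j^T(I-H_m)Y|^2}{n\|\mathbf w_j\|^2}\ge c\epsilon^2.\tag{4.7}$$

Let $\boldsymbol\xi^\star=Y-W\beta^\star$. Then

$$L_n(\hat\beta_m)=\|(I-H_m)W\beta^\star\|_n^2+\|H_m\boldsymbol\xi^\star\|_n^2.$$

Put $m_*=\lceil\epsilon^{-2/(1+\theta)}\rceil=o(\bar m)$. Theorem 2(b) gives $\|(I-H_{m_*})W\beta^\star\|_n^2\le Cm_*\epsilon^2$. The projections are nested, so for $m_*\le m\le\bar m$, (4.7) implies

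$$\begin{aligned}
\|H_m\boldsymbol\xi^\star\|_n&\ge\|(H_m-H_{m_*})Y\|_n-\|(I-H_{m_*})W\beta^\star\|_n\\
&\ge c\epsilon\sqrt{m-m_*}-C\epsilon\sqrt{m_*}.
\end{aligned}$$

Thus $\|H_m\boldsymbol\xi^\star\|_n^2\ge cm\epsilon^2$ for $C_2m_*\le m\le\bar m$, where $C_2$ is a large constant. For $m<C_2m_*$ we have $m\epsilon^2\le Cm^{-\theta}$, so (4.5) suffices. For $m>\bar m$, monotonicity gives $\|H_m\boldsymbol\xi^\star\|_n^2\ge c\bar m\epsilon^2\ge c$. ∎

**Remark.** Inequality (4.5) applies to every predictor that uses at most $m\le\bar m$ variables. For $\kappa>1$, no other selection method can therefore improve the exponent in Theorem 2(a).

To obtain a bound for all estimators, we hide the last group $T$.

**Theorem 4.** *Assume* (A4). *For every $\kappa>0$,*

$$\liminf_{n\to\infty}\ \inf_{\hat b}\ \sup_{P\in\mathcal P_n}P\Big\{L_n(\hat b)\ge c\,(\log p/n)^{\min(1/2,\theta)}\Big\}\ge\frac34,$$

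*where the infimum is over all estimators. The same holds for the loss $\|\hat b-\beta^\star\|^2$. Both bounds remain true when the observations are i.i.d. and $\beta$, $\Sigma_\eta$ and $E\xi_t^2$ are known.*

**Proof.** If $\kappa\le8$, take $\ell=0$ and $N=\lceil1/\epsilon\rceil$. If $\kappa>8$, take $\ell=\ell_n$ and $N=s_\ell$. Put $\delta=\delta_0(s_\ell/N)^{1/2}$, with a small constant $0<\delta_0\le\sqrt{1-q}$. In both cases, for large $n$,

$$N\le c_2\epsilon^{-2},\qquad n\delta^2\le C\delta_0^2N\log p,\qquad\delta^2q^{2\ell}\ge c\delta_0^2\epsilon^{\min(1,2\theta)},\tag{4.8}$$

where $c$ and $C$ do not depend on $\delta_0$.

At least $p/2$ indices lie outside the groups $I_k$. Among the $N$-subsets of these indices, the proportion meeting a given one in at least $N/2$ points is at most $2^N(2N/p)^{N/2}$. A maximal family $\mathcal T$ with pairwise intersections smaller than $N/2$ therefore satisfies

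$$\log\#(\mathcal T)\ge\frac N2\log\frac p{8N}\ge cN\log p.$$

The last step uses $N\le n$ and (A4). For distinct $T,T'\in\mathcal T$ we have $\|\chi_T-\chi_{T'}\|\ge1$. By (4.3), $\beta_T^\star-\beta_{T'}^\star$ has at most $2N$ nonzero entries, and

$$\|\beta_T^\star-\beta_{T'}^\star\|\ge c_1\alpha'\delta q^\ell.\tag{4.9}$$

By (4.2), the laws $P_{\ell,T,\delta}$ share $\beta$, $\Sigma_\eta$ and $E\xi_t^2$. The Kullback–Leibler divergence between two of the observed samples is therefore at most that between the corresponding samples $(x_1,\dots,x_n)$. Put $E_0=\Omega_{T'}-\Omega_T$. By (4.1), its Frobenius norm is at most $C\delta$. The symmetrized divergence between the two samples of regressors is

$$\frac n2\operatorname{tr}(E_0\Omega_T^{-1}E_0\Omega_{T'}^{-1})\le\frac{n\|E_0\|_F^2}{2\mu^2}\le Cn\delta^2.$$

By (4.8), this is at most $\frac14\log\#(\mathcal T)$ if $\delta_0$ is small. Fano's inequality now shows that every estimator of $T$ has average error probability at least $3/4-o(1)$.

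Given $\hat b$, let $\hat T$ minimize $\|W(\hat b-\beta_{T'}^\star)\|_n$ over $T'\in\mathcal T$. If $T$ is the true set, then

$$2L_n(\hat b)^{1/2}\ge\|W(\beta_{\hat T}^\star-\beta_T^\star)\|_n.$$

When $\hat T\ne T$ and (4.4) holds, the right side is at least $c\delta q^\ell$ by (4.9). The first assertion follows from (4.8). For the Euclidean loss, define $\hat T$ using the Euclidean norm. ∎

## 5 Convergence Rate of the Multiscale Estimator

The last theorem shows that the bound of Theorem 4 is attained for $\kappa\ne8$, without knowledge of $\Sigma_\eta$ or of the constants in (A1)–(A4).

**Theorem 5.** *Assume* (A1)–(A4). *With probability tending to one uniformly over $\mathcal P_n$,*

$$L_n(\tilde\beta)+\|\tilde\beta-\beta^\star\|^2\le C\begin{cases}(\log p/n)^{1/2},&\kappa<8,\\(\log p/n)^{1/2}\log^2(n/\log p),&\kappa=8,\\(\log p/n)^{\theta},&\kappa>8.\end{cases}$$

**Proof.** We first show that the objective (2.2) controls the error at every point. We then exhibit a point where the objective is small. Let $\Delta=n^{-1}\sum_tZ_tZ_t^T-E(Z_1Z_1^T)$.

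Work on the event of Lemma 2(ii), and take arbitrary $(u_k,v_k)_{k\le\bar k}$. Put

$$t_k=F_k(u_k,v_k)+\iota_k,\qquad R_k=\Sigma_wu_k-v_k-\iota_k\gamma.$$

The essential identity is

$$h_k:=\Omega R_k=u_k+\Omega(\Sigma_\eta u_k-v_k)-\iota_k\beta.$$

Both $\Omega$ and $\Sigma_\eta$ are bounded on $\ell_1$ and on $\ell_2$, so $\|h_k\|_{(2^k)}\le Ct_k$. By (A2) and Lemma 2(ii),

$$\begin{aligned}
\mu\|R_k\|^2\le h_k^TR_k&=h_k^T(\hat\Sigma u_k-v_k-\iota_k\hat\gamma)-\begin{pmatrix}h_k\\0\end{pmatrix}^T\Delta\begin{pmatrix}u_k\\-\iota_k\end{pmatrix}\\
&\le\epsilon t_k\|h_k\|_1+C\epsilon2^{k/2}t_k^2\le C\omega_k^2t_k^2.
\end{aligned}$$

Now $\Sigma_w(\sum_ku_k-\beta^\star)=\sum_kR_k+\sum_kv_k$. Also, $\epsilon\|u_k\|_1\le\omega_k^2F_k\le\omega_kF_k$. Hence, at every point,

$$\Big\|\sum_ku_k-\beta^\star\Big\|+\epsilon\Big\|\sum_ku_k\Big\|_1\le C(F+\sqrt\epsilon).\tag{5.1}$$

Next, let $z$ be as in Theorem 1, and rank its entries by decreasing absolute value. For each $k\ge0$, let $z^{(k)}$ retain the entries with ranks in $[2^k,2^{k+1})$. Define the deterministic vectors

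$$u_k^0=\iota_k\beta-\Omega z^{(k)},\qquad v_k^0=\Sigma_wu_k^0-\iota_k\gamma=\Sigma_\eta u_k^0-z^{(k)}.$$

By (3.1), $\|z^{(k)}\|_{(2^k)}\le C2^{-k\theta/2}$, and the same bound holds for $u_k^0$ and $v_k^0$. Lemma 2(i) gives, with high probability,

$$\|\hat\Sigma u_k^0-v_k^0-\iota_k\hat\gamma\|_\infty\le C\epsilon(\|u_k^0\|+\iota_k)\le C\epsilon2^{-k\theta/2},\qquad k\le\bar k.$$

Summing over all $k\ge0$ gives $\sum_ku_k^0=\beta^\star$ and $\sum_kv_k^0=\Sigma_\eta\beta^\star-z=0$. Thus, with $b^0=\sum_{k\le\bar k}u_k^0$,

$$\|b^0-\beta^\star\|+\Big\|\sum_{k\le\bar k}v_k^0\Big\|\le C2^{-\bar k\theta/2}\le C\epsilon^\theta.\tag{5.2}$$

It follows that $\min F\le CS_n$, where

$$S_n=\sqrt\epsilon\sum_{k=0}^{\bar k}2^{k(1-2\theta)/4}+\epsilon^\theta.$$

By (5.1), $\|\tilde\beta-\beta^\star\|\le CS_n$. Applying (5.1) at both points also gives $\|\tilde\beta-b^0\|+\epsilon\|\tilde\beta-b^0\|_1\le CS_n$. Hence $\|W(\tilde\beta-b^0)\|_n\le CS_n$ by Lemma 2(iii). Since $b^0-\beta^\star$ is deterministic, Lemma 2(i) and (5.2) give $\|W(b^0-\beta^\star)\|_n\le C\epsilon^\theta$. Therefore $L_n(\tilde\beta)\le CS_n^2$.

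Finally, $S_n$ is of order $\sqrt\epsilon$ if $\theta>1/2$, of order $\sqrt\epsilon\log(1/\epsilon)$ if $\theta=1/2$, and of order $\epsilon^\theta$ if $\theta<1/2$. These are the three cases of the theorem. ∎

## Appendix

We state two lemmas, prove them, and then verify (4.2) and (4.6).

**Lemma 1.** *Let $A$ be symmetric and positive semidefinite with $\|A\|_1\le\kappa$. Let $r=2/(1+\theta)$, $t>0$ and $\phi(a)=a\max(|a|,t)^{r-2}$. Then, for every $z\in\mathbb R^p$,*

$$\phi(z)^T(I+A)z\ge\tanh^2(1/2)\,t^{r-2}\sum_{|z_j|\le t/e}z_j^2.$$

**Lemma 2.** *Assume* (A1)–(A4), *and let $\Delta=n^{-1}\sum_tZ_tZ_t^T-E(Z_1Z_1^T)$. Each of the following holds with high probability.*

(i) *$|a^T\Delta b|\le C\epsilon\|a\|\|b\|$ for all pairs $(a,b)$ in any given deterministic collection of at most $p^3$ pairs.*

(ii) *$|a^T\Delta b|\le C\epsilon\sqrt s\,\|a\|_{(s)}\|b\|_{(s)}$ for all $a,b\in\mathbb R^{p+1}$ and all integers $1\le s\le\epsilon^{-2}$.*

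(iii) *$|u^T(\hat\Sigma-\Sigma_w)u|\le\|u\|^2/(2M)+C\epsilon^2\|u\|_1^2$ for all $u\in\mathbb R^p$.*

The proof of Lemma 1 tests against a power and reduces to a two-point inequality. This method goes back to the Stroock–Varopoulos inequality; see also Liskevich and Perelmuter (1995) and Carbonaro and Dragičević (2017). Here the power is truncated so as to reach the critical exponent. Lemma 2 is of a standard type; compare Loh and Wainwright (2012) and Basu and Michailidis (2015).

**Proof of Lemma 1.** The hypotheses on $A$ are preserved by passing to a principal submatrix and by conjugating with a diagonal sign matrix. We may therefore assume that all $z_j>0$. Put $\phi_j=\phi(z_j)$ and $V_j=\phi_jz_j$. Let $\psi_j=V_j$ if $z_j>t/e$, and $\psi_j=V_j/\cosh^2(1/2)$ otherwise. We claim that

$$Q_{ij}:=\big(\sqrt{\phi_iz_j}-\sqrt{\phi_jz_i}\big)^2\le\kappa^{-1}\big(\sqrt{\psi_i}+\sqrt{\psi_j}\big)^2.\tag{A.1}$$

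Suppose that $z_i\ge z_j$, and define the nonnegative numbers

$$\lambda=\log\frac{\max(z_i,t)}{\max(z_j,t)},\qquad\lambda'=\log\frac{z_i}{z_j}-\lambda.$$

Then $\phi_jz_i/(\phi_iz_j)=e^{(2-r)\lambda}$ and $V_i/V_j=e^{r\lambda+2\lambda'}$. Moreover, $(\phi_iz_j)(\phi_jz_i)=V_iV_j$ and $2-r=\theta r$. Thus

$$\frac{\sqrt{Q_{ij}}}{\sqrt{V_i}+\sqrt{V_j}}=\frac{\sinh(\theta r\lambda/4)}{\cosh(r\lambda/4+\lambda'/2)}\le\frac{G(\theta)}{\cosh(\lambda'/2)}\le\frac{\kappa^{-1/2}}{\cosh(\lambda'/2)}.$$

If $z_j>t/e$, this gives (A.1) directly. If $z_i\le t$, then $\lambda=0$ and $Q_{ij}=0$. In the remaining case $z_j\le t/e$ and $z_i>t$, so $\lambda'\ge1$, and (A.1) follows again.

Write $Q_{ij}=2\kappa^{-1}\sqrt{\psi_i\psi_j}+R_{ij}$. By (A.1), $R_{ij}\le\kappa^{-1}(\psi_i+\psi_j)$. Since $Q_{ij}\ge0$, also $R_{ij}\ge-\kappa^{-1}(\psi_i+\psi_j)$. The identity $\phi_iz_j+\phi_jz_i=2\sqrt{V_iV_j}+Q_{ij}$ gives

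$$\phi(z)^TAz=\sum_{i,j}A_{ij}\sqrt{V_iV_j}+\frac1\kappa\sum_{i,j}A_{ij}\sqrt{\psi_i\psi_j}+\frac12\sum_{i,j}A_{ij}R_{ij}.$$

The first two sums are nonnegative because $A\succeq0$. The last term is at least $-\sum_j\psi_j$ because $\|A\|_1\le\kappa$. Hence $\phi(z)^T(I+A)z\ge\sum_j(V_j-\psi_j)$, which is the stated bound. ∎

**Proof of Lemma 2.** By (A1) and (A2), $\|E(Z_1Z_1^T)\|\le C$. By (A3), $na^T\Delta a$ is distributed as $\sum_{i\le n}\lambda_i(N_i^2-1)$, with independent standard normal $N_i$ and $0\le\lambda_i\le C\|a\|^2$.

Lemma 1 of Laurent and Massart (2000) bounds the absolute value of this sum by $2\|\lambda\|\sqrt x+2\|\lambda\|_\infty x$, outside an event of probability at most $2e^{-x}$. By polarization, for fixed unit vectors $a,b$,

$$P\{|a^T\Delta b|>C(\sqrt{x/n}+x/n)\}\le4e^{-x}.\tag{A.2}$$

Taking $x=4\log p$ proves (i).

For (ii), choose a $1/4$-net of size at most $9^s$ in the unit sphere of each $s$-dimensional coordinate subspace. For large $p$, there are at most $p^{4s}$ pairs of net points. Apply (A.2) with $x=5s\log p$, and sum the failure probabilities over $s$. Passing from the nets to the spheres costs a factor of 2. Thus, with high probability,

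$$|a^T\Delta b|\le C\epsilon\sqrt s\,\|a\|\|b\|$$

for all $s\le\epsilon^{-2}$ and all $a,b$ with at most $s$ nonzero entries each.

Split a general vector $a$ into successive blocks of $s$ entries, in decreasing order of absolute value. The Euclidean norms of these blocks sum to at most $\|a\|+\|a\|_1/\sqrt s$. Doing the same for $b$ proves (ii).

Part (iii) follows from (ii) with $s=\lfloor c\epsilon^{-2}\rfloor$ and $c$ small. ∎

**Proof of (4.2).** Since $\alpha'=q/(1-q)$ and $\delta^2\le1-q$, we have $\alpha'\delta^2\le q$. Hence $0<\alpha''\le\alpha$, and $A\succeq0$.

Consider the absolute row sums of $A$. The $k$th summand in (4.1) contributes at most

$$\alpha_k(1+\rho_k)\le\alpha(1+\rho)\ \text{ on }I_k,\qquad\alpha_k(1+\rho_k^{-1})\le\alpha(1+\rho^{-1})\ \text{ on }I_{k+1}.$$

The final summand contributes at most

$$\alpha''\big(1+\delta\sqrt{N/s_\ell}\big)\le2\alpha\ \text{ on }I_\ell,\qquad\alpha''\delta\big(\delta+\sqrt{s_\ell/N}\big)\le2\alpha\ \text{ on }T.$$

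Every absolute row sum is therefore at most $\alpha(2+\rho+\rho^{-1})=\kappa$.

The final summand maps $f$ to $\alpha'q^\ell(\chi_\ell-\delta\chi_T)$, which cancels the $\chi_T$-component of $f$. With the conventions $\alpha_\ell=\alpha$ and $\alpha_{-1}=0$, we obtain

$$(I+A)f=\sum_{k\le\ell}b_k\chi_k,\qquad b_k=q^k+\alpha_k(1-q)q^k-\alpha_{k-1}(1-q)q^{k-1}.$$

This vector does not depend on $(T,\delta)$.

For $k\ge1$, replacing $\alpha_k$ and $\alpha_{k-1}$ by $\alpha$ turns $b_k$ into $q^{k-1}\{q-\alpha(1-q)^2\}=0$. Since $\rho^{2k}\le s_k\le\rho^{2k}+1$, we have $0\le\alpha-\alpha_k\le\alpha\rho^{-2k}$ for $k\ge0$. Also $|b_0|\le1+\alpha$. Thus $|b_k|\le C\rho^{-2k}$ for all $k$, and

$$\|(I+A)f\|_1=\sum_k|b_k|\sqrt{s_k}\le C\sum_{k\ge0}\rho^{-k}=:C_1.\qquad∎$$

**Proof of (4.6).** Since $\delta=0$, both $A$ and $\beta$ vanish outside the groups $I_k$. The columns $\mathbf w_j$ with indices outside these groups are therefore i.i.d. $N(0,\sigma^2I_n)$, where $\sigma^2=\mu^{-1}+\tau$. They are independent of $Y$ and of the remaining columns.

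Fix $J$ with $\#(J)\le\bar m$. For large $n$, at least $p/2$ of these columns have indices outside $J$. The residual $R=(I-H_J)Y$ is almost surely nonzero. Conditionally on $R$, the corresponding variables $\mathbf w_j^TR/(\sigma\|R\|)$ are independent standard normals.

Let $a=\zeta/(2+2\zeta)$. For large $p$, the probability that all of them have absolute value at most $\sqrt{a\log p}$ is bounded by

$$\exp\Big\{-\frac p2P\big(|N(0,1)|>\sqrt{a\log p}\big)\Big\}\le\exp(-p^{1-a})\le\exp(-n^{1+\zeta/2}).$$

There are at most $(p+1)^{\bar m}\le e^{2n}$ sets $J$. A union bound proves (4.6) with $c=a\sigma^2$. ∎
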